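# The number of modes of inverse stereographic normal distributions on the hypertorus

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture models for angular data are easiest to interpret when the number of modes of each component is known. The shifted inverse stereographic normal density in $n$ dimensions is known to have a single mode precisely when no eigenvalue of its covariance matrix exceeds $1/2$. In this work we allow any number $k$ of eigenvalues above this threshold. We prove that $k=1$ always gives exactly two modes. For every $k\ge2$ the maximal number of modes is exponential in the dimension: it lies between $2^{\lfloor (n+k)/2\rfloor}$ and $(3^n+1)/2$. For modes separated by deep valleys we determine the maximum exactly, as $2\sum_{j<k}\binom{n-1}{j}$. We also treat normal distributions with nonzero mean, for which a single large eigenvalue already permits exponentially many modes.

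## 1 Introduction

The conformation of a protein backbone and the posture of a robot are both described by a list of angles, that is, by a point of the hypertorus $\mathbb T_n=(\mathbb S^1)^n$. Such data are often modelled by mixtures whose components are read as clusters. This reading requires control over the modes of a single component.

For the multivariate von Mises distribution, Mardia & Voss (2014) gave sufficient conditions for unimodality, together with multimodal examples. Carrière et al. (2026) report multimodality for some circula-based models. In Euclidean space, the number of modes of Gaussian mixtures has been bounded by Améndola et al. (2020) and Nguyen (2026), among others.

Selvitella (2019) studied the *inverse stereographic normal distribution*, obtained by transporting a normal distribution from $\mathbb R^n$ to $\mathbb T_n$, and gave unimodality conditions for $n=1$. The closest work to ours is the article *Shifted inverse stereographic normal distributions as a flexible distribution family on the hypertorus*, cited below as [S]. Its main theorem concerns centered normal distributions in any dimension, and characterizes unimodality by $\lambda_{\max}(\Sigma)\le1/2$. When this condition fails, the theorem only says that there are at least two modes. We know of no earlier count in that regime for general $n$.

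In this work we count the modes in terms of the number $k$ of eigenvalues above $1/2$. The largest possible counts are as follows, where the upper left entry is the theorem of [S].

| Gaussian mean | $k=0$ | $k=1$ | $k\ge2$ | deeply separated modes, $k\ge1$ |
|---|---|---|---|---|
| zero | $1$ | always $2$ | $2^{\Theta(n)}$ | $2\sum_{j=0}^{k-1}\binom{n-1}{j}$ |
| arbitrary | $1$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | $\sum_{j=0}^{k}\binom nj$ |

A centered density with diagonal covariance has $2^k$ modes, so one might expect a bound that depends on $k$ alone. The table shows that for $k=2$ there is not even a bound polynomial in $n$.

Two of these phenomena have analogues elsewhere. Ambrosetti & Mancini (1979) found exactly two nontrivial solutions of certain semilinear elliptic equations when the parameter lies between the first two eigenvalues. Pardalos & Vavasis (1991) showed that one negative eigenvalue makes constrained quadratic programming NP-hard. We use neither result.

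Section 2 contains the definitions, the main theorem and its consequences for fitting. Section 3 gives examples and section 4 lists the remaining questions. The proofs are in the appendices.

## 2 Methods

### 2.1 Inverse stereographic normal distribution

The stereographic projection $\alpha\mapsto\tan(\alpha/2)$ identifies $]-\pi,\pi[$ with $\mathbb R$. We apply it in each coordinate, keeping both the shift $\mu$ of [S] and a Gaussian mean $\nu$ as in Selvitella (2019).

**Definition 1.** *Let $\Sigma\in\mathbb R^{n\times n}$ be symmetric positive definite, $\mu\in\mathbb T_n$ and $\nu\in\mathbb R^n$. With $x_i=\tan\frac{\alpha_i-\mu_i}{2}$, set*

$$
f_{\Sigma,\mu,\nu}(\alpha)=\frac{\exp\left(-\frac12(x-\nu)^T\Sigma^{-1}(x-\nu)\right)}{(2\pi)^{n/2}\det(\Sigma)^{1/2}\prod_{i=1}^n\left(1+\cos(\alpha_i-\mu_i)\right)} .
$$

*If $\alpha_i-\mu_i\equiv\pi \pmod{2\pi}$ for some $i$, set $f_{\Sigma,\mu,\nu}(\alpha)=0$.*

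For $\nu=0$ this is the shifted inverse stereographic normal density (SISND) of [S].

### 2.2 Number of modes

**Definition 2.** *A mode of $f=f_{\Sigma,\mu,\nu}$ is a local maximum point. For $\delta>0$, two modes $\alpha,\beta$ are $\delta$-separated if every continuous path between them contains a point at which*

$$f\le e^{-\delta}\min\{f(\alpha),f(\beta)\}.$$

*We write $N(\Sigma,\nu)$ for the number of modes, and $N_\delta(\Sigma,\nu)$ for the largest number of pairwise $\delta$-separated modes.*

Neither number depends on $\mu$. Separation corresponds to the notion of prominence in persistence-based clustering (Chazal et al. (2013)), applied to $\log f$.

**Theorem 1.** *Let $\mathcal A_k$ be the set of symmetric positive definite $n\times n$ matrices with at most $k$ eigenvalues greater than $1/2$, counted with multiplicity.*

**(a)** *If $\Sigma\in\mathcal A_0$, then $N(\Sigma,\nu)=1$ for every $\nu$. If $\Sigma\notin\mathcal A_0$, then $N(\Sigma,0)\ge2$.*

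**(b)** *If $\Sigma\in\mathcal A_1\setminus\mathcal A_0$, then $N(\Sigma,0)=2$. The two modes are symmetric about $\mu$, and $\mu$ is the only other critical point of positive density.*

**(c)** *For $2\le k\le n$,*

$$
2^{\lfloor (n+k)/2\rfloor}\ \le\ \max_{\Sigma\in\mathcal A_k}N(\Sigma,0)\ \le\ \frac{3^n+1}{2}.
$$

*For $1\le k\le n$ the same bounds hold for $\max_{\Sigma\in\mathcal A_k,\,\nu\in\mathbb R^n}N(\Sigma,\nu)$. Both lower bounds remain valid if $(\Sigma,\nu)$ is confined to any neighbourhood of $(\frac12I_n,0)$.*

**(d)** *For $1\le k\le n$ and every $\delta\ge n$,*

$$
\max_{\Sigma\in\mathcal A_k}N_\delta(\Sigma,0)=2\sum_{j=0}^{k-1}\binom{n-1}{j},
\qquad
\max_{\Sigma\in\mathcal A_k,\ \nu\in\mathbb R^n}N_\delta(\Sigma,\nu)=\sum_{j=0}^{k}\binom nj .
$$

**(e)** *For $1\le k\le n$, $\Sigma\in\mathcal A_k$, $\nu\in\mathbb R^n$ and every $\delta>0$,*

$$
N_\delta(\Sigma,\nu)\le e(k+1)(16en)^k\left(1+\tfrac32\sqrt{n/\delta}\right)^k .
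$$

*Proof.* See Appendix C. $\square$

Part (a) contains the theorem of [S]. It also closes a small gap in the proof given there. Inequality (24) of [S] fails when a coordinate of $\alpha$ vanishes, which matters if $\lambda_{\max}(\Sigma)=1/2$.

The lower bound in (c) comes from a doubling construction. Near $\Sigma=\frac12I_n$, the rescaled negative log-density is close to a sum of fourth powers plus a quadratic polynomial. We add two coordinates so that every local minimum splits in two. This creates one negative direction in the quadratic part but removes an old one, so the step can be repeated without increasing $k$. By (e), for fixed $k$ and $\delta$ only polynomially many of the resulting modes can be pairwise $\delta$-separated.

### 2.3 Fitting mixtures of SISND

In [S], covariances are trained in the form $\Sigma=Q\Lambda Q^T$, with $Q\in SO(n)$ free and all entries of the diagonal matrix $\Lambda$ capped at $1/2$. Theorem 1 shows how far this constraint can be relaxed.

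- With all caps in place, a mean $\nu$ can be learned as well. Components may then be skewed, but they remain unimodal.
- With $\nu=0$, one cap can be removed. Each component then has at most two modes.
- If two caps are removed, or if one is removed and $\nu$ is learned, a single component can have exponentially many modes.

## 3 Examples

We take $\nu=0$ throughout this section. By Lemma 1, the critical points in stereographic coordinates are the solutions of

$$
\frac{2x_i}{1+x_i^2}=(\Sigma^{-1}x)_i,\qquad i=1,\dots,n. \tag{1}
$$

### 3.1 Equicorrelated angles

Let $\Sigma=\sigma^2\left((1-\rho)I_n+\rho\mathbf 1\mathbf 1^T\right)$ with $0<\rho<1$, and suppose that

$$\sigma^2(1-\rho)\le\tfrac12<\lambda:=\sigma^2(1+(n-1)\rho).$$

The points $\pm\sqrt{2\lambda-1}\,\mathbf 1$ solve (1). By Theorem 1(b), the modes are exactly $\mu\pm\arccos(1/\lambda-1)\mathbf 1$.

### 3.2 Two matrices with the same spectrum

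For $k=2$ the spectrum no longer determines the number of modes. The matrix $\operatorname{Diag}(2,\frac23)$ gives a product of two bimodal densities, hence four modes. The matrix $\frac23\begin{pmatrix}2&1\\1&2\end{pmatrix}$ has the same eigenvalues. With $D=(1+x_1^2)(1+x_2^2)$, the sum and the difference of its equations (1) read

$$
(x_1+x_2)\big(4(1+x_1x_2)-D\big)=0,\qquad (x_1-x_2)\big(4(1-x_1x_2)-3D\big)=0 .
$$

If $x_1\ne\pm x_2$, then $D=2$ and $1-x_1x_2=\frac32$, contradicting $D\ge(1-x_1x_2)^2$. So the critical points are $0$, $\pm(1,-1)/\sqrt3$ and $\pm\sqrt3(1,1)$. At the first three, the Hessian (3) is positive in direction $(1,1)$. This leaves two modes.

### 3.3 Protein backbone dimensions

The chignolin model of [S] has $n=18$. A SISND with one eigenvalue above $1/2$ then has two modes. With two such eigenvalues it can have at least $1024$ modes, while the maximal number of deeply separated modes is $36$.

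## 4 Conclusion

We extended the unimodality criterion for the SISND to every number $k$ of eigenvalues above $1/2$. The density has one mode for $k=0$ and two for $k=1$, and it can have exponentially many for each $k\ge2$. The maximal number of deeply separated modes is given by an exact formula.

Two quantitative questions remain open. For fixed $k\ge2$ we only locate the base of the exponential growth between $\sqrt2$ and $3$. For fixed $k\ge2$ and $\delta$, the largest value of $N_\delta(\Sigma,0)$ is at least of order $n^{k-1}$ and at most of order $n^{3k/2}$.

## References

[S] *Shifted inverse stereographic normal distributions as a flexible distribution family on the hypertorus.* Manuscript.

A. Ambrosetti and G. Mancini. Sharp nonuniqueness results for some nonlinear problems. *Nonlinear Analysis*, 3:635–645, 1979.

C. Améndola, A. Engström and C. Haase. Maximum number of modes of Gaussian mixtures. *Information and Inference*, 9:587–600, 2020.

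S. Burer and R. D. C. Monteiro. Local minima and convergence in low-rank semidefinite programming. *Mathematical Programming*, 103:427–444, 2005.

G. Carrière, A. Lhéritier and F. Cazals. Circula-based multivariate distributions on the flat torus, with applications in structural biology. arXiv:2605.12577, 2026.

F. Chazal, L. Guibas, S. Oudot and P. Skraba. Persistence-based clustering in Riemannian manifolds. *Journal of the ACM*, 60(6), 2013.

T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14:326–334, 1965.

M. Gürbüzbalaban and M. L. Overton. On Nesterov's nonsmooth Chebyshev–Rosenbrock functions. *Nonlinear Analysis*, 75:1282–1289, 2012.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69:217–232, 1995.

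K. V. Mardia and J. Voss. Some fundamental properties of a multivariate von Mises distribution. *Communications in Statistics – Theory and Methods*, 43:1132–1144, 2014.

J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

J. Milnor. *Morse Theory*. Princeton University Press, 1963.

H. D. Nguyen. Bounds on the number of modes of a Gaussian mixture density. arXiv:2605.15531, 2026.

P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1:15–22, 1991.

A. Selvitella. On geometric probability distributions on the torus with applications to molecular biology. *Electronic Journal of Statistics*, 13:2717–2763, 2019.

## Appendix A Notation

**Notation 1.** We write $|\cdot|$ for the Euclidean norm and $x_S$ for the restriction of a vector to an index set $S$. As in [S], an underlined function acts on each coordinate. We put $P=\Sigma^{-1}$, $g(t)=2t/(1+t^2)$ and

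$$
F(x)=F_{\Sigma,\nu}(x)=\sum_{i=1}^n\log(1+x_i^2)-\tfrac12(x-\nu)^TP(x-\nu). \tag{2}
$$

Note that $F(x)\to-\infty$ as $|x|\to\infty$.

**Notation 2.** A *well* of a continuous function $E:\mathbb R^m\to\mathbb R$ is a nonempty compact set $K$ with $\min_KE<\min_{\partial K}E$. We write $w(E)$ for the supremum of the sizes of families of pairwise disjoint wells. This number is unchanged by homeomorphisms of $\mathbb R^m$, by adding a constant to $E$, and by multiplying $E$ by a positive constant.

**Notation 3.** Let $\mathcal Q(m,k)$ be the set of polynomials

$$E(x)=\sum_{i=1}^mx_i^4+q(x)+b^Tx+b_0$$

in which the quadratic form $q$ has at most $k$ negative eigenvalues. This condition holds if and only if $q\ge0$ on a subspace of codimension at most $k$. It is also equivalent to $q+\ell_1^2+\dots+\ell_k^2\ge0$ for some linear forms $\ell_j$.

## Appendix B Lemmas

**Lemma 1.** *The map $x\mapsto\mu+2\,\underline{\arctan}(x)$ is a bijection from the local maxima of $F$ to the modes of $f_{\Sigma,\mu,\nu}$. Two local maxima $x,x'$ give $\delta$-separated modes if and only if every path between them in $\mathbb R^n$ contains a point with $F\le\min\{F(x),F(x')\}-\delta$. The gradient and Hessian of $F$ are*

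$$
\nabla F(x)=\underline g(x)-P(x-\nu),\qquad H_F(x)=\operatorname{Diag}\big(\underline{g'}(x)\big)-P. \tag{3}
$$

*Moreover $|g|\le1$ and $-\frac14\le g'\le2$, with $g'(t)<2$ for $t\neq0$ and $g'(t)\le0$ for $|t|\ge1$.*

*Proof.* The map is a diffeomorphism onto $\{f>0\}$. Since $1/(1+\cos\alpha)=(1+\tan^2\frac\alpha2)/2$, it turns $f$ into a constant multiple of $e^F$. The set $\{f=0\}$ has empty interior and therefore contains no mode. Paths that meet this set satisfy the condition of Definition 2 automatically. The remaining claims follow by differentiation, using

$$
g'(t)=\frac{2(1-t^2)}{(1+t^2)^2}=\frac{(t^2-3)^2}{4(1+t^2)^2}-\frac14 .\qquad\square
$$

**Lemma 2.** *The function $F$ has at most $3^n$ critical points. In particular, all its local maxima are strict.*

*Proof.* Critical points solve the $n$ cubic equations $(1+x_i^2)(P(x-\nu))_i-2x_i=0$, whose leading forms are $x_i^2(Px)_i$. If these forms all vanish at $x\in\mathbb C^n$, then $\bar x_i(Px)_i=0$ for every $i$. Hence $\bar x^TPx=0$ and $x=0$.

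The homogenized system therefore has no solution on the hyperplane at infinity. A complex projective variety of positive dimension meets every hyperplane, so the solution set is finite. Bézout's theorem bounds its size by $3^n$. Finally, a non-strict local maximum would be a limit of other local maxima. $\square$

Detecting modes by a comparison with boundary values is a standard device, used for instance by Améndola et al. (2020). We need it in the following form.

**Lemma 3.** *Let all functions below be continuous, and let $M\in\mathbb N$.*

1. *$w(E)$ is at least the number of strict local minima of $E$ and at most the number of all local minima. In particular, $N(\Sigma,\nu)=w(-F_{\Sigma,\nu})$.*
2. *If $E_j\to E$ locally uniformly, then each well of $E$ is a well of $E_j$ for all large $j$.*
3. *If $G:\mathbb R^m\times\mathbb R\to\mathbb R$ satisfies $w(G(\cdot,0))\ge M$, then $(y,r)\mapsto G(y,r)+Lr^2$ has $M$ disjoint wells for all large $L$.*

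*Proof.* Small closed balls around strict local minima are wells, and every well has a local minimum in its interior. Together with Lemmas 1 and 2 this gives the first claim. The second is immediate from the definition.

For the third, let $K$ be a well of $G(\cdot,0)$ with minimum value $a$. By uniform continuity there is $\rho>0$ with $G>a$ on $\partial K\times[-\rho,\rho]$. For large $L$ we also have $G+L\rho^2>a$ on $K\times\{\pm\rho\}$. Then $K\times[-\rho,\rho]$ is a well. Apply this to $M$ disjoint wells. $\square$

The next lemma is the central step. Iterating it produces a chain of squaring relations similar to that of Nesterov's Chebyshev–Rosenbrock function (see Gürbüzbalaban & Overton (2012)). The point here is to realize such a chain inside $\mathcal Q(\cdot,k)$ with $k$ fixed.

**Lemma 4 (Doubling).** *Let $k\ge1$ and $E\in\mathcal Q(m,k)$ with $w(E)\ge M$. Then there is $\tilde E\in\mathcal Q(m+2,k)$ with $w(\tilde E)\ge2M$.*

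*Proof.* Let $K_1,\dots,K_M$ be disjoint wells of $E$, and choose linear forms with $q+\ell_1^2+\dots+\ell_k^2\ge0$. Put $z=z(x)=\ell_1(x)+a$, with $a$ so large that $6z\ge4$ on every $K_j$. Define

$$H(x,t)=E(x)+2(t^2-6z)^2$$

and

$$K_j^\pm=\left\{(x,t):x\in K_j,\ \left|t\mp\sqrt{6z(x)}\right|\le1\right\}.$$

We have $\pm t\ge1$ on $K_j^\pm$, so these $2M$ compact sets are disjoint. The minimum of $H$ on $K_j^\pm$ equals $\min_{K_j}E$. At a boundary point either $x\in\partial K_j$ or $t^2\ne6z$, and in both cases $H$ is strictly larger. Thus $w(H)\ge2M$.

For $c>0$ we introduce a further variable $r$ and set

$$s=r+c-\frac zc,\qquad u=s+t,\qquad v=s-t .$$

The map $(x,t,r)\mapsto(x,u,v)$ is an affine bijection. Let

$$G_c(x,t,r)=E(x)+u^4+v^4+60z^2-12c^2t^2+8c^2z-2c^4 .$$

We have $u^4+v^4=2t^4+12t^2s^2+2s^4$. For $r=0$,

$$
\begin{aligned}
12t^2s^2&=12c^2t^2-24t^2z+12t^2z^2/c^2,\\
2s^4&=2c^4-8c^2z+12z^2-8z^3/c^2+2z^4/c^4 .
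\end{aligned}
$$

Since $2t^4-24t^2z+72z^2=2(t^2-6z)^2$, it follows that

$$
G_c(x,t,0)=H(x,t)+\frac{12t^2z^2-8z^3}{c^2}+\frac{2z^4}{c^4}.
$$

By Lemma 3(2) we can fix $c$ with $w(G_c(\cdot,\cdot,0))\ge2M$. By Lemma 3(3) we can then fix $L>0$ with $w(G_c+Lr^2)\ge2M$.

Let $\tilde E$ be the function $G_c+Lr^2$ written in the variables $(x,u,v)$. Since $z$, $t$ and $r$ are affine in these variables, $\tilde E$ equals $\sum_i x_i^4+u^4+v^4$ plus a polynomial of degree at most two. The quadratic part of that polynomial is

$$
\tilde q=q(x)+60\,\ell_1(x)^2-3c^2(u-v)^2+L\left(\frac{u+v}{2}+\frac{\ell_1(x)}{c}\right)^2 .
$$

Therefore $\tilde q+3c^2(u-v)^2+\ell_2^2+\dots+\ell_k^2\ge0$. Only $k$ squares have been added, so $\tilde E\in\mathcal Q(m+2,k)$. $\square$

**Lemma 5 (Removing the linear term).** *Let $E\in\mathcal Q(m,k)$ with $w(E)\ge M$. Then there is $\tilde E\in\mathcal Q(m+1,k+1)$ without linear term and with $w(\tilde E)\ge2M$.*

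*Proof.* For $c>1$ set

$$
\tilde E(x,u)=\sum_{i=1}^mx_i^4+q(x)+\frac uc\,b^Tx+b_0+(u^2-c^2)^2 .
$$

This polynomial is even. Its quadratic part restricts to $q$ on $\{u=0\}$, so it has at most $k+1$ negative eigenvalues. As $c\to\infty$,

$$
\tilde E\left(x,c+\frac\tau c\right)=E(x)+\frac{\tau\, b^Tx}{c^2}+\left(2\tau+\frac{\tau^2}{c^2}\right)^2\longrightarrow E(x)+4\tau^2
$$

locally uniformly in $(x,\tau)$. If $K$ is a well of $E$, then $K\times[-1,1]$ is a well of the limit. By Lemma 3(2), for large $c$ the function $\tilde E$ has $M$ disjoint wells in $\{u>0\}$. Their reflections through the origin are $M$ further wells. $\square$

**Lemma 6 (Transfer to the hypertorus).** *Let $E\in\mathcal Q(n,k)$ with $w(E)\ge M$. Every neighbourhood of $(\frac12I_n,0)$ contains a pair $(\Sigma,\nu)$ with $\Sigma\in\mathcal A_k$ and $N(\Sigma,\nu)\ge M$. If $E$ has no linear term, one can take $\nu=0$.*

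*Proof.* Write $q(y)=y^TBy$ with $B$ symmetric. For small $\varepsilon>0$ put

$$\Sigma=(2I_n+\varepsilon^2B)^{-1},\qquad \nu=-\tfrac12\varepsilon^3\Sigma b .$$

Then $\Sigma$ is positive definite, and its eigenvalues above $1/2$ correspond to the negative eigenvalues of $B$. As $\varepsilon\to0$ we have $(\Sigma,\nu)\to(\frac12I_n,0)$. By (2),

$$
-\frac{2}{\varepsilon^4}\big(F(\varepsilon y)-F(0)\big)=\sum_{i=1}^n\frac{2\left(\varepsilon^2y_i^2-\log(1+\varepsilon^2y_i^2)\right)}{\varepsilon^4}+q(y)+b^Ty .
$$

This converges locally uniformly to $E(y)-b_0$. Lemma 3 completes the proof. $\square$

**Lemma 7.** *Let $\Sigma\in\mathcal A_k$, and let $V$ be spanned by orthonormal eigenvectors for its $k$ largest eigenvalues. Let $x$ be a critical point of $F$, and let $v$ be its orthogonal projection onto $\nu+V$. Then $|x-v|\le\frac12\sqrt n$, and $F\ge F(x)-\frac9{32}n$ on the segment from $x$ to $v$.*

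*Proof.* By (3), $x-\nu=\Sigma\,\underline g(x)$. Let $\gamma$ be the projection of $\underline g(x)$ onto $V^\perp$, so that $|\gamma|^2\le n$. Both $V$ and $V^\perp$ are invariant under $\Sigma$, hence $\xi:=x-v=\Sigma\gamma$. On $V^\perp$ all eigenvalues of $\Sigma$ are at most $1/2$. This gives

$$|\xi|^2\le\frac n4,\qquad \xi^TP\xi=\gamma^T\Sigma\gamma\le\frac n2 .$$

By Lemma 1, the function $t\mapsto F(x-t\xi)$ has second derivative at least $-\frac n{16}-\frac n2=-\frac9{16}n$. Its first derivative vanishes at $0$, and Taylor's formula gives the claim. $\square$

**Lemma 8.** *If $v,v'$ lie in a common closed orthant, then $F\ge\min\{F(v),F(v')\}-n\log2$ on the segment between them.*

*Proof.* The function $\hat F(x)=2\sum_i\log(1+|x_i|)-\frac12(x-\nu)^TP(x-\nu)$ is concave on each closed orthant. From $\frac12(1+|t|)^2\le1+t^2\le(1+|t|)^2$ we get $\hat F-n\log2\le F\le\hat F$, which implies the claim. $\square$

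The last two lemmas are published results.

**Lemma 9** (Schläfli's counts; see Matoušek (2002), section 6.1, and Cover (1965)). *The zero sets of at most $n$ nonconstant affine functions divide $\mathbb R^k$ into at most $\sum_{j=0}^k\binom nj$ open regions. For nonzero linear functions the bound is $2\sum_{j=0}^{k-1}\binom{n-1}j$. Each bound is attained by $n$ generic functions of the respective kind.*

A set $W\subset\mathbb R^n$ has *pseudo-dimension at most $k$* if there are no index set $I$ of size $k+1$ and thresholds $(r_i)_{i\in I}$ such that every subset of $I$ equals $\{i\in I:y_i>r_i\}$ for some $y\in W$.

**Lemma 10** (Haussler (1995)). *Let $W\subset[0,1]^n$ have pseudo-dimension at most $k$, and let $0<\varepsilon\le1$. A subset of $W$ in which any two distinct points satisfy $\frac1n\|y-y'\|_1>\varepsilon$ has at most $e(k+1)(2e/\varepsilon)^k$ elements.*

## Appendix C Proof of main theorem

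By Lemma 1 we may work with $F$ throughout.

### Part (a)

If $\Sigma\in\mathcal A_0$, then $P-2I_n$ is positive semidefinite. Up to an affine function,

$$F(x)=\sum_{i=1}^n\big(\log(1+x_i^2)-x_i^2\big)-\tfrac12x^T(P-2I_n)x .$$

The function $\log(1+t^2)-t^2$ is strictly concave, because its derivative $g(t)-2t$ is strictly decreasing. So $F$ is strictly concave. As it tends to $-\infty$, it has exactly one local maximum.

If $\Sigma\notin\mathcal A_0$ and $\nu=0$, then $H_F(0)=2I_n-P$ has a positive eigenvalue. A global maximum point $x$ is therefore nonzero. Since $F$ is even, $-x$ is a second one.

### Part (b)

We write the critical point equation as a kernel condition, as in Mardia & Voss (2014) and [S]. We then show that the matrix in this condition is positive semidefinite. This certifies global optimality, in a way familiar from low-rank semidefinite programming (Burer & Monteiro (2005)).

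Let $\nu=0$. The matrix $A=P-2I_n$ has exactly one negative eigenvalue, so

$$A\text{ is not negative definite on any two-dimensional subspace.}\tag{4}$$

Let $x\ne0$ be any critical point; one exists by (a). Define

$$
D=\operatorname{Diag}\left(\frac{2x_i^2}{1+x_i^2}\right),\qquad B=A+D=P-\operatorname{Diag}\left(\frac{2}{1+x_i^2}\right).
$$

By (3), $Bx=0$. Hence for all $y\in\mathbb R^n$ and $a,b\in\mathbb R$,

$$
(ax+by)^TA(ax+by)=b^2\,y^TBy-(ax+by)^TD(ax+by). \tag{5}
$$

Suppose that $y^TBy<0$ for some $y$. Then $x$ and $y$ are linearly independent. The expression (5) is negative whenever $b\ne0$. It is also negative for $b=0\ne a$, because $x^TDx>0$. This contradicts (4), so $B$ is positive semidefinite.

By strict concavity of the logarithm,

$$\log(1+y_i^2)\le\log(1+x_i^2)+\frac{y_i^2-x_i^2}{1+x_i^2},$$

with equality only if $y_i^2=x_i^2$. Summing over $i$ gives, for every $y$,

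$$
F(y)-F(x)\le-\tfrac12y^TBy+\tfrac12x^TBx=-\tfrac12y^TBy\le0. \tag{6}
$$

Thus every nonzero critical point is a global maximum point.

Now let $y$ be another nonzero critical point. Equality holds throughout (6), so $y^TBy=0$ and $y_i^2=x_i^2$ for all $i$. If $y\ne\pm x$, then $x$ and $y$ span a plane. All vectors of this plane vanish outside $\{i:x_i\ne0\}$, so $D$ is positive definite on it. By (5), $A$ is negative definite on the plane, contradicting (4).

The critical points are therefore $0$, $x$ and $-x$. By the proof of (a), the origin is not a local maximum.

### Part (c)

*Lower bounds.* Let $1\le k\le n$. The polynomial $\sum_{i=1}^k(x_i^2-1)^2$ belongs to $\mathcal Q(k,k)$ and has $2^k$ strict local minima. Apply Lemma 4 exactly $\lfloor(n-k)/2\rfloor$ times. If $n-k$ is odd, add $u^4$ in a new variable $u$ and replace each well $K$ by $K\times[-1,1]$. We obtain

$$E\in\mathcal Q(n,k)\quad\text{with}\quad w(E)\ge2^{\lfloor(n+k)/2\rfloor}. \tag{7}$$

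Lemma 6 now gives the lower bound for arbitrary means.

For $2\le k\le n$, use (7) with $(n-1,k-1)$ in place of $(n,k)$ and apply Lemma 5. The result lies in $\mathcal Q(n,k)$, has no linear term, and has at least $2\cdot2^{\lfloor(n+k-2)/2\rfloor}=2^{\lfloor(n+k)/2\rfloor}$ disjoint wells. Lemma 6 gives the lower bound with $\nu=0$.

*Upper bound.* We combine Lemma 2 with the perturbation and Morse argument that Nguyen (2026) uses for Gaussian mixtures. Fix $\Sigma$ and $\nu$. By Lemma 3, $N(\Sigma,\nu')\ge N(\Sigma,\nu)$ for all $\nu'$ near $\nu$. By Sard's theorem we can choose such a $\nu'$ for which $P\nu'$ is a regular value of $x\mapsto Px-\underline g(x)$. Then $-F_{\Sigma,\nu'}$ is a Morse function with compact sublevel sets.

Let $c_j$ be its number of critical points of index $j$. By Theorem 3.5 of Milnor (1963), $\mathbb R^n$ is homotopy equivalent to a CW complex with $c_j$ cells of dimension $j$. This complex is connected, so $c_1\ge c_0-1$. Lemma 2 yields $2c_0-1\le3^n$. Hence $N(\Sigma,\nu)\le c_0\le(3^n+1)/2$.

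### Part (d)

*Upper bounds.* Let $V$ be as in Lemma 7. The coordinate functions that are nonconstant on $\nu+V$ divide this $k$-dimensional affine space into open regions. Lemma 9 bounds their number by the right-hand sides in (d), the linear case applying when $\nu=0$. The closures of the regions cover $\nu+V$, and each closure lies in a closed orthant.

Assign to each local maximum $x$ a region whose closure contains its projection $v$. Suppose that $x$ and $x'$ receive the same region. By Lemmas 7 and 8, along the polygonal path through $x,v,v',x'$ we have

$$
F\ge\min\{F(x),F(x')\}-\left(\tfrac9{32}+\log2\right)n .
$$

Since $\frac9{32}+\log2<1$ and $\delta\ge n$, the two modes are not $\delta$-separated. So $N_\delta(\Sigma,\nu)$ is at most the number of regions.

*Lower bounds.* These hold for every $\delta>0$. Take $n$ generic affine or linear functions on $\mathbb R^k$ as in Lemma 9. Together they map $\mathbb R^k$ onto a $k$-dimensional affine subspace $\nu+V\subset\mathbb R^n$, with $\nu=0$ in the linear case. The number of open orthants that this subspace meets is the claimed number. In each such orthant $O$ fix a point $y^O\in\nu+V$.

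Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $V$ and $V^\perp$. For $R\ge1$ put $\Sigma_R=R^2\Pi+\frac12\Pi^\perp\in\mathcal A_k$ and

$$
\begin{aligned}
G_R(y)&:=F_{\Sigma_R,R\nu}(Ry)-2n\log R\\
&=\sum_{i=1}^n\log(R^{-2}+y_i^2)-\tfrac12|\Pi(y-\nu)|^2-R^2|\Pi^\perp(y-\nu)|^2 .
\end{aligned}
$$

There is a constant $C_1$, independent of $R$ and $O$, such that

$$G_R(y^O)\ge2\sum_i\log|y_i^O|-\tfrac12|y^O-\nu|^2\ge-C_1 .$$

If some coordinate of $y$ vanishes, then

$$G_R(y)\le-2\log R+\sum_i\log(1+y_i^2)-\tfrac12|y-\nu|^2\le C_2-2\log R,$$

with $C_2$ independent of $y$ and $R$.

Choose $R\ge1$ with $2\log R\ge C_1+C_2+\delta$. The maximum of $G_R$ over $\overline O$ exists and is at least $-C_1$. It is therefore attained in $O$, at a local maximum of $G_R$. Any path between two of these maxima crosses a coordinate hyperplane, where $G_R\le-C_1-\delta$. Hence they are pairwise $\delta$-separated.

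### Part (e)

Let $V$ be as in Lemma 7. Put $\chi(t)=\max\{-4\sqrt n,\min\{t,4\sqrt n\}\}$ and $W=\underline\chi(\nu+V)$.

We first check that $W$ has pseudo-dimension at most $k$. Suppose that an index set $I$ of size $k+1$ and thresholds $r_i$ realize all subsets of $I$. Then $-4\sqrt n\le r_i<4\sqrt n$, so $\chi(v_i)>r_i$ is equivalent to $v_i>r_i$. Choose $a\in\mathbb R^I$ orthogonal to $\{v_I:v\in V\}$ and with at least one positive entry. The sum $\sum_{i\in I}a_i(v_i-r_i)$ is constant on $\nu+V$. It is positive at a point realizing $\{i:a_i>0\}$ and nonpositive at a point realizing $\{i:a_i<0\}$, a contradiction.

Let $Z\subset W$ be a maximal set with pairwise $\ell_1$-distances greater than $\sqrt n$. Rescaling $W$ to $[0,1]^n$ and applying Lemma 10 with $\varepsilon=1/(8n)$ gives

$$\#Z\le e(k+1)(16en)^k. \tag{8}$$

Assign to each local maximum $x$, with projection $v$ onto $\nu+V$, a point $z\in Z$ with $\|\underline\chi(v)-z\|_1\le\sqrt n$. Fix $z$ and let $S=\{i:|z_i|<3\sqrt n\}$. For every $x$ assigned to $z$, the bound $|x-v|\le\frac12\sqrt n$ of Lemma 7 has two consequences.

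- For $i\in S$ we have $|\chi(v_i)|<4\sqrt n$, so $\chi(v_i)=v_i$. Hence $|x_S-z_S|\le\frac32\sqrt n$.
- For $i\notin S$ we have $\operatorname{sign}(z_i)\,v_i\ge2\sqrt n$. Hence $\operatorname{sign}(z_i)\,x_i\ge1$.

Let $x,x'$ both be assigned to $z$. Put $d=x'-x$ and $\varphi(t)=F(x+td)$ for $t\in[0,1]$. Along this segment the coordinates outside $S$ have absolute value at least $1$. Lemma 1 therefore gives

$$\varphi''\le2|d_S|^2-d^TPd .$$

Let $U=\{v_S:v\in V\}$, a space of dimension at most $k$. Write $d_S=p+y$ with $p\in U$ and $y\perp U$. Extended by zeros, $y$ lies in $V^\perp$, so $y^T\Sigma y\le\frac12|y|^2$. Expanding $(d-2\Sigma y)^TP(d-2\Sigma y)\ge0$ and using $y^Td=|y|^2$, we find

$$d^TPd\ge4y^Td-4y^T\Sigma y\ge2|y|^2 .$$

Thus $\varphi''\le2|p|^2$, which implies $\varphi\ge\min\{\varphi(0),\varphi(1)\}-\frac14|p|^2$ on $[0,1]$. If $x$ and $x'$ are $\delta$-separated, it follows that $|p|\ge2\sqrt\delta$.

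Now consider a pairwise $\delta$-separated family assigned to $z$. The projections of the vectors $x_S$ onto $U$ lie in a ball of radius $\frac32\sqrt n$ and have mutual distances at least $2\sqrt\delta$. By comparison of volumes, the family has at most $\left(1+\frac32\sqrt{n/\delta}\right)^k$ members. Multiplying by (8) proves (e). $\square$
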